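# Momentum with Streaming Data: Sharp Memory Thresholds for Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing asymptotic tracking bounds for temporally weighted streaming objectives give the same guarantee to a window of length $m$ and to exponential discounting with $1-\gamma=1/m$. We show that the two rules behave very differently once Nesterov momentum is added to decentralized gradient descent. For quadratic losses, we determine the dimension-free stability threshold of every non-increasing log-concave weighting kernel, up to an absolute constant. At condition number $\kappa$, the standard single-agent method needs a discounted memory of $(1+o(1))\sqrt\kappa/4$, and the constant is sharp. A flat window in dimension $d\ge2$ needs length $\Theta(\sqrt\kappa\,d\ln(1+\kappa/d))$, which reaches $\kappa^{3/2}$ in high dimension. Reweighting the window reduces this to $\Theta(\sqrt\kappa\ln\kappa)$. For general smooth and strongly convex losses, every such kernel needs memory $\Theta(\kappa^{3/2})$. With enough memory, momentum improves the fixed-point tracking bound by a factor of order $\sqrt\kappa$. With too little, the iterates can diverge exponentially although the minimizer never moves.

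## I. Introduction

A learning system that receives data sequentially must decide how much weight to give to old samples. Abrar, Michelusi, and Larsson [1] model this decision by a temporally weighted average of the losses observed across a network. They bound the tracking error (TE) of decentralized gradient descent (DGD) and diffusion by combining a contraction estimate with a bound on the drift of the fixed point. These methods contract under every weighting rule, but they need order $\kappa$ iterations to react to a change.

Momentum is the standard way to shorten this reaction time. However, an accelerated iteration contracts in a norm that depends on the objective, and that norm changes whenever a sample arrives or is forgotten. Temporal averaging slows these changes, which leads to the question studied here: *How much memory, and of what shape, makes momentum safe?*

For quadratic losses, the answer rests on an asymmetry. New curvature may be added at any speed, whereas old curvature must be removed gradually. Discounting removes a fixed fraction of the curvature in every direction. A window can remove all the excess curvature in one direction quickly and then move on to the next direction.

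### A. Related Work

The temporal-weighting model is developed in [1], [2] for methods without momentum. Madden, Becker, and Dall'Anese [3] obtain a tracking error of order $\sqrt\kappa$ times the minimizer drift by freezing the objective and restarting Nesterov's method. They leave bounds for the unrestarted online method open. Accelerated versions of DGD for fixed objectives appear in [4].

Changing curvature is known to destabilize momentum. Divergence under abrupt switching is shown for the heavy-ball method in [3], and for Nesterov's method by Assran and Rabbat [5]. Attia and Koren [6] use suitably placed curvature to prove exponential sensitivity to initialization; see also [7]. Our lower bounds use the same general mechanism, parametric resonance, but the curvature must be a prescribed moving average of admissible samples.

Sufficient conditions for stability are available for rarely changing or monotonically thinning networks [8], and through linear parameter-varying certificates [9]. Momentum LMS is analyzed under stochastic excitation in [10]. To our knowledge, matching thresholds in terms of the weighting kernel have not been obtained before.

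We borrow three tools. Theorem 1(a) perturbs the usual accelerated potential [11], in the spirit of [8]. Lemma 1 is a discrete matrix version of Sonin's classical energy $y^2+\dot y^2/K$ [12]. Theorem 4(a) uses the log-determinant telescoping familiar from online regression [13].

### B. Contributions and Organization

- For general losses, the stability threshold depends only on the weight of the newest sample (Theorem 1).
- For quadratic losses, it is given by an explicit functional of the whole kernel (Theorem 2).
- We find the sharp constant for discounting, the dependence on dimension for windows, and the best finite buffer (Theorems 3 and 4, Corollary 1).

Sections II–IV describe the model, the weights, and the algorithm. Section V states the results, Section VI evaluates them in an example, and Section VII concludes. Proofs are in the Appendix.

### C. Notation

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\preceq$ the semidefinite order, and $x_+=\max\{x,0\}$. The letter $c$ denotes a positive absolute constant that may change between occurrences.

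## II. System Model and Problem Formulation

We use the model of [1]. At time $t\ge1$, agent $n\in\{1,\dots,N\}$ receives a loss $\ell_{n,t}:\mathbb R^d\to\mathbb R$.

**Assumption 1.** Every loss is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu\ge2$. Its minimizer has norm at most $C$, where $C>0$.

The mixing matrix $M$ is symmetric, satisfies $M\mathbf 1=\mathbf 1$, and has $1$ as a simple eigenvalue. We assume $I/2\preceq M\preceq I$, which can be arranged by replacing $M$ with $(3I+M)/4$. Put $\overline M=M\otimes I_d$ and $\Lambda=\|(I-M)^\dagger\|$.

For stacked parameters $w=(w_1,\dots,w_N)$, let
$$f_i(w)=\sum_{n}\ell_{n,i}(w_n),\qquad \overline f_t=\sum_{i\le t}a_i(t)f_i .$$
The target $\overline w_t^*$ is the minimizer of $\overline f_t$ over the consensus subspace.

## III. Temporal Weights and Their Abruptness

A *kernel* is a non-increasing sequence $g_k\ge0$ with $\sum_{k\ge0}g_k=1$. It generates the weights
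$$a_i(t)=g_{t-i}/S_t,\qquad S_t=\sum_{k<t}g_k .$$
The newest sample has weight $\beta_t=g_0/S_t\to g_0$, and we call $1/g_0$ the *memory*. A kernel is *log-concave* if $g_{k+1}/g_k$ is non-increasing on its support.

Define the *abruptness* of a kernel as
$$\rho(g)=\max_{k:\,g_k>0}\ \min\Big\{1-\frac{g_{k+1}}{g_k},\ g_k^{1/3}\Big\}.\tag{1}$$
It is large when the kernel drops quickly at an age that still carries appreciable weight. Always $\rho\le g_0^{1/3}$. The following kernels are all log-concave.

| Weights | $g_k$ proportional to | $\rho(g)$ |
|---|---|---|
| Discounted | $\gamma^k$ | $1-\gamma$ |
| Windowed-uniform | $\mathbb 1\{k<m\}$ | $m^{-1/3}$ |
| Windowed-discounted | $\gamma^k\mathbb 1\{k<m\}$ | $\max\{1-\gamma,\ g_{m-1}^{1/3}\}$ |
| Tapered, fixed $p>0$ | $(m-k)_+^p$ | $\Theta(m^{-(p+1)/(p+3)})$ |

## IV. Algorithm and Performance Metrics

Let $\phi_t(w)=\overline Mw-\eta\nabla\overline f_t(w)$ be the DGD map, with $0<\eta L\le\lambda_{\min}(M)$. We add Nesterov momentum with its standard tuning:
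$$w^{k+1}=\phi_t\big(w^k+\theta(w^k-w^{k-1})\big),\qquad \theta=\frac{1-s}{1+s},\qquad s=\sqrt{\eta\mu}.\tag{2}$$
At time $t$, the agents perform the $E$ iterations $k=(t-1)E,\dots,tE-1$. They start from $w^{-1}=w^0=0$ and carry the momentum across time steps. Set
$$\mathrm{TE}(t)=\|w^{tE}-\overline w_t^*\|,\qquad \mathrm{ATE}=\limsup_{t\to\infty}\mathrm{TE}(t).$$

The method is *stable* on a class of losses if $\sup_t\mathrm{TE}(t)<\infty$ for every stream from that class. It is *divergent* if some stream whose losses all share one minimizer gives $\limsup_t\mathrm{TE}(t)^{1/t}>1$. Plain DGD converges geometrically on every such stream.

Our stability statements hold for every $E\ge1$. **Our divergence statements assume $E=1$ and $\eta L\ge1/2$**, in which case $\kappa\le s^{-2}\le2\kappa$. Both kinds of statement hold on every network.

## V. Stability and Tracking Analysis

Let $\widetilde w_t$ be the fixed point of $\phi_t$, and put $G=2LC\sqrt{N\kappa}$. By [1, Lemma 2 and Proposition 1], for all $i,t$,
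$$\|\nabla f_i(\widetilde w_t)\|\le G,\qquad \|\widetilde w_t-\overline w_t^*\|\le\eta\kappa\Lambda G.\tag{3}$$
Old weights never increase, so the weight vector changes by $2\beta_t$ in $\ell_1$ norm at time $t$. As shown in [1, Section V-B], this gives
$$\|\widetilde w_t-\widetilde w_{t-1}\|\le2G\beta_t/\mu.\tag{4}$$

### A. General losses

**Theorem 1.** Consider all losses satisfying Assumption 1.

(a) If $s\ge g_0^{1/3}$, the method is stable. With $\alpha=(1-s)^{E/2}(1+g_0/s^2)^{1/2}<1$,
$$\mathrm{ATE}\le\frac{2\sqrt2\,Gg_0}{\mu}\frac{\alpha}{1-\alpha}+\eta\kappa\Lambda G .$$

(b) If $g$ is log-concave, $g_0\le c$, and $s\le c\,g_0^{1/3}$, the method is divergent in every dimension $d\ge4$.

Thus general losses require memory of order $\kappa^{3/2}$, regardless of the shape of the kernel. Quadratic losses can require much less.

### B. An energy that decreases when curvature is added

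Suppose each $f_i$ is quadratic with Hessian $A_i$. Define
$$B_i=\frac{I-\overline M+\eta(A_i-\mu I)}{1-s^2},\qquad K_t=\sum_{i\le t}a_i(t)B_i .$$
Then $0\preceq B_i\preceq I$. During time step $t$, the error $x^k=w^k-\widetilde w_t$ satisfies
$$x^{k+1}=(I-K_t)\big(2(1-s)x^k-(1-s)^2x^{k-1}\big).\tag{5}$$

**Lemma 1.** Let $0\prec K\preceq I$. Put $\hat y=y+u$, $y^+=(I-K)\hat y$, and $v^+=y^+-y$. Then
$$\|y^+\|^2+v^{+\top}K^{-1}v^+=\|y\|^2+u^\top(K^{-1}-I)u-\hat y^\top(K-K^2)\hat y .$$

The energy on the left can only fall when $K$ increases. To use it, fix $\varepsilon\in[s/2,s)$ and set
$$r=\frac{1-s}{1-\varepsilon},\qquad\theta_\varepsilon=\frac{1-\varepsilon}{1+\varepsilon},\qquad J_t=\varepsilon^2I+(1-\varepsilon^2)K_t .$$

**Lemma 2.** Suppose $J_t\succeq\omega_tJ_{t-1}$ with $\omega_t>0$. There are finite numbers $V_t\ge\|w^{tE}-\widetilde w_t\|$ such that, for $t\ge2$,
$$V_t\le\alpha_t\Big(V_{t-1}+\frac{2\sqrt5\,G\beta_t}{\mu}\Big),\qquad\alpha_t=r^E\max\{1,\theta_\varepsilon/\sqrt{\omega_t}\}.\tag{6}$$

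### C. Thresholds for quadratic losses

**Theorem 2.** Consider quadratic losses satisfying Assumption 1, and let $\rho=\rho(g)$.

(a) If $s>\rho$, the method is stable. With $\varepsilon=\max\{\rho,s/2\}$ and $\alpha=r^E$,
$$\mathrm{ATE}\le\frac{2\sqrt5\,Gg_0}{\mu}\frac{\alpha}{1-\alpha}+\eta\kappa\Lambda G.\tag{7}$$
If $s\ge2\rho$, then $\alpha\le(1-s/2)^E$.

(b) If $g$ is log-concave, $\rho\le c$, and $s\le c\rho$, the method is divergent on the sequence space $\ell^2$. Moreover, for each finite $d$, some stream in $\mathbb R^d$ gives $\sup_t\mathrm{TE}(t)\ge c'2^d$, where $c'>0$ is independent of $d$.

The corresponding bounds in [1] have the form (7), with $2$ in place of $2\sqrt5$ and with $\alpha=(1-s^2)^E$. For $E=1$ and $s\ge2\rho$, momentum therefore reduces the first term by a factor of order $1/s$ and leaves the bias unchanged.

#### Exponentially discounted weights

**Theorem 3.** Consider quadratic losses and discounted weights.

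(a) The method is stable whenever $\theta^2<\gamma$, that is, whenever
$$s>\frac{1-\sqrt\gamma}{1+\sqrt\gamma}.$$

(b) Fix $b<1/4$. For all $\gamma$ sufficiently close to $1$ and all $s\le b(1-\gamma)$, the method is divergent already for $d=1$.

The critical memory is therefore $(1+o(1))/(4s)$ in every dimension. For $N=1$ and $\eta=1/L$, it equals $(1+o(1))\sqrt\kappa/4$.

#### Windowed weights

Define
$$\rho_d(m)=\frac dm\ln\Big(1+\frac{m^{2/3}}d\Big).$$

**Theorem 4.** Consider quadratic losses and a uniform window of length $m$.

(a) The method is stable if $s\ge9\rho_{Nd}(m)$.

(b) It is divergent if $d\ge2$, $m\ge1/c$, and $s\le c\rho_d(m)$.

For fixed $N$ and $\eta L\ge1/2$, the critical window length is thus $\Theta(\sqrt\kappa\,d\ln(1+\kappa/d))$. When $d\ge\kappa$, quadratic losses need as long a window as the general losses of Theorem 1. Changing the weights inside the window removes most of this cost.

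**Corollary 1.** For large $m$, the least abruptness of a kernel supported on $\{0,\dots,m-1\}$ lies between $(\ln m)/m$ and $3(\ln m)/m$. The upper value is attained by windowed discounting with $1-\gamma=3(\ln m)/m$. Hence, for $E=1$ and $\eta L\ge1/2$, the shortest log-concave buffer that admits a dimension-free TE bound for quadratic losses has length $\Theta(\sqrt\kappa\ln\kappa)$.

## VI. Numerical Illustration

Take $N=E=1$, $\eta=1/L$, and $\kappa=10^4$. The following settings are stable in every dimension.

| Losses | Weights | Sufficient setting |
|---|---|---|
| Quadratic | Discounted | $1/(1-\gamma)\ge26$ |
| Quadratic | Windowed-discounted | $\gamma=0.991$, $m=1010$ |
| Quadratic | Windowed-uniform | $m>10^6$ |
| General | Any kernel | $1/g_0\ge10^6$ |

These values are evaluations of the theorems, not simulations. Apart from Theorem 3, we have not optimized the constants in the divergence results.

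## VII. Conclusion

For quadratic losses, the stability of momentum is governed by how abruptly samples are forgotten. Two weighting rules with the same drift bound can need memories as different as $\sqrt\kappa$ and $\kappa^{3/2}$. These are worst-case thresholds for iteration (2). They do not constrain methods that freeze the objective and restart, such as that of [3]. We leave open the sharp dependence on $E$, other momentum parameters, and the stability of accelerated diffusion.

## Appendix

### A. Setting for the divergence proofs

Give every agent the same loss
$$\frac\mu2\|x\|^2+\frac{1-s^2}{\eta}\psi_i(x),\qquad x=w-w^\circ,\quad\|w^\circ\|=C,$$
where $\psi_i$ is convex, $\frac14$-smooth, and minimized at $0$. Assumption 1 holds because $\mu+1/(4\eta)\le L$. Unless specified otherwise, $\psi_i=0$.

The agents remain in consensus. By scaling, take $\|x_0\|=1$. Their common error satisfies
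$$x_t=(1-s^2)\Big(\hat x_t-\sum_ia_i(t)\nabla\psi_i(\hat x_t)\Big),\qquad\hat x_t=x_{t-1}+\theta(x_{t-1}-x_{t-2}).\tag{8}$$

In the quadratic case, $\psi_i(x)=\frac12x^\top B_ix$ with $0\preceq B_i\preceq I/4$, and we refer to $B_i$ as the sample. Put $y_t=x_t/(1-s)^t$. Then (8) becomes
$$\hat y_t=y_{t-1}+v_{t-1},\qquad y_t=(I-K_t)\hat y_t,\qquad v_t=y_t-y_{t-1},\tag{9}$$
which no longer involves $s$. As long as every $K_t$ so far annihilates $x_0$,
$$y_t=(1+st)x_0,\qquad v_t=sx_0.\tag{10}$$

For an even integer $T\ge8$, define
$$\lambda=\frac1{16T^2},\qquad q_k=\lambda\min\{k/T,1\},\qquad\|(y,v)\|_*^2=\|y\|^2+\|v\|^2/\lambda .$$
For a unit vector $\nu$, let $\mathcal C(\nu)$ be the set of states $z=(y,v)$ with
$$\|z-(\langle\nu,y\rangle\nu,0)\|_*\le c_1|\langle\nu,y\rangle| .$$
The next lemma shows that replacing one direction of curvature by a rotated one amplifies such a state.

**Lemma 3.** There are an absolute constant $c_1>0$ and an absolute integer $c_2\ge3$ with the following property. Let $u,\nu$ be orthonormal, let $\Pi$ project onto their orthogonal complement, and put
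$$u'=(\nu+u)/\sqrt2,\qquad\nu'=(\nu-u)/\sqrt2 .$$
Run (9) for $k=1,\dots,\tau$, where $\tau\ge c_2T$, with
$$K_k=p_kuu^\top+q_ku'u'^\top+\lambda\Pi+R_k,$$
$$\tfrac\lambda2\mathbb 1\{k\le T/2\}\le p_k\le2\lambda e^{-k/T},\qquad\|R_k\|\le4\lambda e^{-\tau/T}.\tag{11}$$
If $z_0\in\mathcal C(\nu)$, then $z_\tau\in\mathcal C(\nu')$ and
$$|\langle\nu',y_\tau\rangle|\ge\frac{4\tau}{c_2T}|\langle\nu,y_0\rangle| .$$

*Proof.* All implied constants are absolute.

*Step 1: reduction to a plane.* By Lemma 1, a step with $K=\lambda I$ is nonexpansive in $\|\cdot\|_*$. Changing $K$ by a matrix of norm $\delta\lambda$ changes the step operator by at most
$$\delta\lambda\sqrt{1+\lambda}\sqrt{1+1/\lambda}=\frac{\delta(1+\lambda)}{4T}.\tag{12}$$
With or without $R_k$, we have $\|K_k-\lambda I\|\le2.2\lambda$, so each step has norm at most $1+0.6/T$. Deleting all the $R_k$ therefore changes $z_\tau$ by at most
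$$2(\tau/T)e^{-0.4\tau/T}\|z_0\|_*=O(\|z_0\|_*).$$
This error does not affect (14) or (15) below, so we set $R_k=0$. The $\Pi$-component then decouples and does not grow. It remains to study the plane spanned by $u'$ and $\nu'$.

*Step 2: upper bounds.* Call the system with $p_k\equiv0$ the reference system. Its $\nu'$-component has constant velocity. By (12), the $*$-norm of its $u'$-component grows by a total factor of at most $e^{(1+\lambda)/4}<4/3$.

Suppose a unit vector is added to both $y_j$ and $v_j$ at some time $j\ge1$. The reference response to this impulse has velocity at most $2$ and $u'$-position at most $6T$. It also satisfies $\|\hat y_k\|\le2k$.

Let $\xi_k=\langle u,\hat y_k\rangle$, and let $\xi_k^0$ be the same quantity for the reference system started at $z_0$. The actual system is the reference system driven by the impulses $-p_k\xi_ku$. Hence
$$|\xi_k-\xi_k^0|\le2k\sum_jp_j|\xi_j| .$$
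Since $\sum_kkp_k\le2\lambda T^2=1/8$,
$$\sum_kp_k|\xi_k-\xi_k^0|\le\frac14\sum_kp_k|\xi_k|\le\frac13\sum_kp_k|\xi_k^0|.\tag{13}$$

Take $\|z_0\|_*=1$. Then $|\xi_k^0|=O(1+k/T)$. In turn, this gives $\sum p_k|\xi_k|=O(1/T)$, then $|\xi_k|=O(1+k/T)$, and then $\sum kp_k|\xi_k|=O(1)$. All velocities are therefore $O(1/T)$, and the $u'$-position is $O(1)$. By homogeneity,
$$|\langle\nu',y_\tau\rangle|=O(\tau/T)\|z_0\|_*,\qquad\|z_\tau-(\langle\nu',y_\tau\rangle\nu',0)\|_*=O(\|z_0\|_*).\tag{14}$$

*Step 3: a lower bound for $z_0=(\nu,0)$.* The reference position is $(\zeta_ku'+\nu')/\sqrt2$. Here $\zeta_k$ solves the scalar version of (9) with $K_k=q_k$, starting at rest from $1$. Write $\dot\zeta_k$ for its velocity. Then $\xi_k^0=(\hat\zeta_k-1)/2$.

We claim that $\hat\zeta_k\le1$ for every $k$. We have $\hat\zeta_1=1$, and induction for $k\le T$ gives
$$-\lambda k\le\dot\zeta_k\le0,\qquad1\ge\hat\zeta_{k+1}\ge1-\lambda k(k+3)/2\ge15/16 .$$
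Since $q_k$ is non-decreasing, Lemma 1 gives, for $k\ge T$,
$$\zeta_k^2+\dot\zeta_k^2/\lambda\le1-\sum_{j\le T}q_j(1-q_j)\hat\zeta_j^2\le1-\lambda .$$
By Cauchy–Schwarz, $\hat\zeta_{k+1}^2\le(1+\lambda)(1-\lambda)<1$. This proves the claim.

For $j\le T$ we also have $-\dot\zeta_j\ge\frac{15}{32}\lambda j^2/T$. Summing gives $1-\hat\zeta_k\ge c$ for $T/4<k\le T/2$. Thus all $\xi_k^0\le0$ and $\sum p_k|\xi_k^0|\ge c/T$. By (13), $|\sum p_k\xi_k|\ge c/T$. Consequently,
$$|\langle\nu',y_\tau\rangle|=\frac1{\sqrt2}\Big|1+\sum_k(\tau-k+1)p_k\xi_k\Big|\ge c\,\frac\tau T-O(1).\tag{15}$$

*Step 4: conclusion.* Write $z_0=h(\nu,0)+z'$ with $\|z'\|_*\le c_1|h|$. Apply (15) to the first part and (14) to both parts. The final $\nu'$-position has magnitude at least $((c-O(c_1))\tau/T-O(1))|h|$, and the rest of the final state has norm $O(|h|)$. Choose $c_1$ small and then $c_2$ large. ∎

### B. Proofs of Lemmas 1 and 2

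For Lemma 1, substitute $y^+=\hat y-K\hat y$ and $v^+=u-K\hat y$. The left side becomes
$$\|\hat y\|^2-2u^\top\hat y+u^\top K^{-1}u-\hat y^\top(K-K^2)\hat y,$$
and $\|\hat y\|^2-2u^\top\hat y=\|y\|^2-\|u\|^2$. ∎

For Lemma 2, define a norm on pairs of consecutive errors:
$$\|(x,x^-)\|_t^2=\|x\|^2+(x-rx^-)^\top J_t^{-1}(x-rx^-).$$
Let $V_t$ be its value at the end of time step $t$. Recursion (5) can be written as
$$x^+/r=(I-J_t)\big(x+\theta_\varepsilon(x-rx^-)\big).$$
Lemma 1 therefore gives
$$\|(x^+,x)\|_t^2\le r^2\big(\|x\|^2+\theta_\varepsilon^2(x-rx^-)^\top J_t^{-1}(x-rx^-)\big).$$
Since $J_t^{-1}\preceq J_{t-1}^{-1}/\omega_t$, the first iteration at time $t$ has norm at most $r\max\{1,\theta_\varepsilon/\sqrt{\omega_t}\}$ from $\|\cdot\|_{t-1}$ to $\|\cdot\|_t$. Each later iteration contributes a factor $r$.

Before these iterations, both errors shift by $\Delta=\widetilde w_{t-1}-\widetilde w_t$. Since $1-r\le s\le2\varepsilon$ and $J_{t-1}\succeq\varepsilon^2I$, we have $\|(\Delta,\Delta)\|_{t-1}\le\sqrt5\|\Delta\|$. Now apply (4). ∎

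### C. Proof of Theorem 1

**(a)** The function
$$P_t(w)=\eta\overline f_t(w)+\tfrac12w^\top(I-\overline M)w$$
is the $a_i(t)$-weighted average of $1$-smooth, $s^2$-strongly convex functions. Its minimizer is $\widetilde w_t$, and $\phi_t(w)=w-\nabla P_t(w)$. Define
$$V^2=\frac2{s^2}\big(P_t(w^k)-\min P_t\big)+\Big\|w^k+\frac{1-s}s(w^k-w^{k-1})-\widetilde w_t\Big\|^2 .$$
The standard potential inequality for constant momentum [11, Ch. 4] states that each iteration (2) on a fixed $P_t$ multiplies $V^2$ by at most $1-s$.

Consider the switch from $P_{t-1}$ to $P_t$. Put $h=\nabla P_t(\widetilde w_{t-1})$, so that $\|h\|\le2\eta G\beta_t$ by (3). Let
$$D(w)=P_t(w)-P_t(\widetilde w_{t-1})-h^\top(w-\widetilde w_{t-1}).$$
Bregman divergences are nonnegative and linear in the function, and old weights do not increase. Hence
$$D(w)\le P_{t-1}(w)-\min P_{t-1}+\tfrac{\beta_t}2\|w-\widetilde w_{t-1}\|^2\le(1+\beta_t/s^2)\big(P_{t-1}(w)-\min P_{t-1}\big).$$
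Strong convexity also gives
$$P_t(w)-\min P_t\le D+\frac{\|h\|\sqrt{2D}}s+\frac{\|h\|^2}{2s^2}=\Big(\sqrt D+\frac{\|h\|}{\sqrt2\,s}\Big)^2 .$$
Let $V_t$ be the value of $V$ at the end of time step $t$. These bounds and (4) yield
$$V_t\le(1-s)^{E/2}(1+\beta_t/s^2)^{1/2}\big(V_{t-1}+2\sqrt2\,G\beta_t/\mu\big).$$
The claim follows from $\beta_t\to g_0$, the inequality $V_t\ge\|w^{tE}-\widetilde w_t\|$, and (3).

**(b)** Log-concavity gives $g_{k+j}g_0\le g_kg_j$. Summing over $j$ yields $g_k\ge g_0(1-kg_0)$. With $T=\lceil g_0^{-1/3}\rceil$ and $g_0$ small, we thus have $g_k\ge g_0/2$ for $k\le T$.

Let $H$ be a large absolute integer, and choose $t_0$ with $S_{t_0}\ge1/2$. Set
$$\tau=HT,\quad t_n=t_0+n\tau,\quad\Gamma=\frac{H-1}{256},\quad X_n=\tfrac12(1+st_0)(1-s)^{t_0}\Gamma^n .$$
Assume $s\le1/(4\tau)$. Let $e_0=x_0,e_1,e_2,e_3$ be orthonormal, with indices read modulo $4$.

For $n\ge0$, batch $n$ consists of the samples $t_n<i\le t_n+T$, with
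$$\psi_i(x)=\frac{h_n(\langle e_n-e_{n+1},x\rangle)}{8g_0T^3},\qquad h_n'(\xi)=\min\{\xi_+,X_n/2\}.$$
These functions are convex, $\frac14$-smooth, and minimized at $0$. In (8), batch $n$ adds a term $F_{n,t}(e_{n+1}-e_n)$ with $0\le F_{n,t}\le X_n/(8T^2)$. Solving the linear recursion gives
$$(1-s^2)\hat x_t=(1+st)(1-s)^te_0+\sum_nU_n(t)(e_{n+1}-e_n),\tag{16}$$
$$U_n(t)=\sum_{j<t}(t-j+1)(1-s)^{t-j}F_{n,j}\ge0 .$$

We prove by induction on $n$ that
$$\langle e_n-e_{n+1},\hat x_t\rangle\ge X_n/2\qquad(t_n<t\le t_n+T).\tag{17}$$
Take the inner product of (16) with $e_n-e_{n+1}$, and consider the terms separately.

- For $n\ge1$, batch $n-1$ contributes $U_{n-1}(t)$. By induction, $F_{n-1,t_{n-1}+k}\ge kX_{n-1}/(64T^3)$ for $1\le k\le T$. Since $(1-s)^{2\tau}\ge1/2$, we get $U_{n-1}(t)\ge(\tau-T)X_{n-1}/(256T)=X_n$.
- For $n=0$, the first term of (16) contributes at least $X_0$ instead.
- Batch $n$ contributes $-2U_n(t)\ge-X_n/4$.
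- Batch $n-2$ contributes zero, by orthogonality.
- The batches $n-j$ with $j\ge3$ contribute at least $-\frac14\sum_{j\ge3}(j+1)^2H^2\Gamma^{-j}X_n=-O(1/H)X_n$.
- The first term of (16) contributes zero for $n=1,2$, and at least $-2\Gamma^{-3}X_n$ for $n\ge3$.

For large $H$, the total is at least $X_n/2$, which proves (17). Since $\Gamma>1$, the method is divergent. ∎

### D. Proof of Theorem 2

**(a)** By (1), $g_{k+1}<(1-\rho)g_k$ is possible only if $g_k\le\rho^3$. Hence
$$\sum_k\big((1-\rho)g_k-g_{k+1}\big)_+\le\sum_{k:\,g_k\le\rho^3}(g_k-g_{k+1})\le\rho^3 .$$
It follows that $S_tK_t\succeq(1-\rho)S_{t-1}K_{t-1}-\rho^3I$. For large $t$, Lemma 2 therefore applies with
$$\omega_t=\min\Big\{(1-\rho)\frac{S_{t-1}}{S_t},\ 1-\frac{\rho^3}{\varepsilon^2S_t}\Big\}\longrightarrow1-\rho>\theta_\varepsilon^2 .$$
For the finitely many earlier times, use $\omega_t=\varepsilon^2$. Eventually $\alpha_t=r^E$, so (6) and (3) give (7). If $s\ge2\rho$, then $r=(1-s)/(1-s/2)\le1-s/2$.

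**(b)** Let $T=2\lceil1/(2\rho)\rceil$ and $\tau=c_2T$. For small $\rho$, we have $T\ge8$ and $(1-\rho)^{-T}\le4$. Let $k_*$ be the last index with $g_k\ge\rho^3$.

*Shape of the kernel.* For $k<k_*$, either $g_k>\rho^3$ or $g_k=g_{k+1}=\rho^3$. In both cases $g_{k+1}\ge(1-\rho)g_k$. A maximizer in (1) is at most $k_*$, so log-concavity gives the reverse inequality for $k\ge k_*$. Therefore
$$g_k\le g_{k_*}(1-\rho)^{k-k_*}\quad\text{for all }k.\tag{18}$$

We also have $k_*\ge T$. Otherwise, summing (18) would give $g_{k_*}\ge\rho/4>\rho^3$. Then (1) would give $g_{k_*+1}\ge(1-\rho)\rho/4\ge\rho^3$, contradicting the choice of $k_*$.

*The stream.* Take orthonormal vectors $\nu_0=x_0,e_1,e_2,\dots$, and define
$$u_n=(\nu_{n-1}+e_n)/\sqrt2,\qquad\nu_n=(\nu_{n-1}-e_n)/\sqrt2 .$$
Then $u_1,\dots,u_n,\nu_n$ is an orthonormal basis of $\mathcal V_n=\operatorname{span}(\nu_0,e_1,\dots,e_n)$. Stage $n\ge1$ occupies the times $t_n+1,\dots,t_n+\tau$, where $t_n=t_0+n\tau$ and $t_0$ is large. Each stage contributes two groups of terms to the samples.

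First, add $\lambda(Tg_{k_*})^{-1}e_ne_n^\top$ to the $T/2$ samples whose ages at time $t_n$ are $k_*-T,\dots,k_*-T/2-1$. The coefficient is at most $1/16$, because $g_{k_*}\ge T^{-3}$. At time $t=t_n+k$, these terms contribute $p_ke_ne_n^\top$ to $S_tK_t$. Monotonicity of $g$ gives $p_k\ge\lambda/2$ for $k\le T/2$, and (18) gives
$$p_k\le\tfrac\lambda2(1-\rho)^{k-T}\le2\lambda e^{-k/T}.$$

Second, for every $k\ge1$, add $b_ku_nu_n^\top$ to sample $t_n+k$. Here $b_k$ is determined by $\sum_{j<k}g_jb_{k-j}=q_k$, so these terms contribute exactly $q_ku_nu_n^\top$ to $S_tK_t$. Taking differences,
$$g_0b_k=q_k-q_{k-1}+\sum_{j=1}^{k-1}(g_{j-1}-g_j)b_{k-j}.$$
For $k\le T$, we have $q_k-q_{k-1}=1/(16T^3)\le g_{k-1}/16$. For $k>T$, this difference is zero. Induction gives $0\le b_k\le1/16$.

The families $(e_n)$ and $(u_n)$ are each orthonormal. Thus every sample satisfies $0\preceq B_i\preceq I/8$.

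*Growth.* By (10), the state at time $t_1$ lies in $\mathcal C(\nu_0)$ when $t_0$ is large. During stage $n$, the subspace $\mathcal V_n$ is invariant and contains the state. On this subspace, $S_tK_t$ has the form in Lemma 3, with $u=e_n$ and $\nu=\nu_{n-1}$. Its remainder comes from $e_1,\dots,e_{n-1}$ and has norm at most $2\lambda e^{-\tau/T}$. For large $t_0$, dividing by $S_t$ adds at most the same amount again. So (11) holds.

Each stage therefore multiplies the magnitude of the distinguished coordinate of $y$ by at least $4$. If $s\le1/(2\tau)$, that of $x$ at least doubles. For the finite-dimensional statement, keep only the first $d-1$ stages, which lie in $\mathcal V_{d-1}$. ∎

### E. Proof of Theorem 3

**(a)** Discounting gives $K_t\succeq\gamma(S_{t-1}/S_t)K_{t-1}$, so we may take $\omega_t\to\gamma$. Choose $\varepsilon<s$ close enough to $s$ that $\theta_\varepsilon^2<\gamma$, and apply Lemma 2.

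**(b)** Put $\beta=1-\gamma$ and $\tau=\lfloor1/\beta\rfloor$. Choose $t_0$ with $S_{t_0}\ge1-\beta$, and let $\Omega\ge1$ be a constant. Use the scalar sample $\Omega^2\beta$ at time $t_0+1$, and the sample $\Omega^2\beta(1-\gamma^\tau)$ every $\tau$ steps thereafter. These samples are admissible for small $\beta$. They give
$$S_tK_t=\Omega^2\beta^2\gamma^k\qquad\text{at }t=t_0+1+n\tau+k,\quad0\le k<\tau .$$

In the coordinates $(z_1,z_2)=(y,v/(\Omega\beta))$, one period of (9) is a consistent one-step discretization, with mesh $\beta$, of
$$z_1'=\Omega z_2,\qquad z_2'=-\Omega e^{-\sigma}z_1,\qquad0\le\sigma\le1 .$$
For fixed $\Omega$, the period maps therefore converge to the time-one flow as $\beta\to0$, uniformly in $n$. By the Liouville–Green approximation [14, Ch. 6], this flow equals
$$\begin{pmatrix}e^{1/4}&0\\0&e^{-1/4}\end{pmatrix}\begin{pmatrix}\cos\varphi&\sin\varphi\\-\sin\varphi&\cos\varphi\end{pmatrix}+O(1/\Omega),\qquad\varphi=2\Omega(1-e^{-1/2}).$$

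Fix $0<\delta<1/10$ with $e^{1/4}-2\delta>e^b$. Choose $\Omega$ large with $\varphi\in2\pi\mathbb Z$, and then $\beta$ small. Every period map is then entrywise within $\delta$ of $\operatorname{diag}(e^{1/4},e^{-1/4})$. Such a map preserves the cone $|z_2|\le|z_1|$ and multiplies $|z_1|$ there by at least $e^{1/4}-2\delta$.

The initial state (10) lies in this cone. Finally, $(1-s)^\tau\ge(1-b\beta)^{1/\beta}\to e^{-b}$, so $x_t$ grows exponentially. ∎

### F. Proof of Theorem 4

**(a)** Write $n=Nd$ and $\xi=m^{2/3}/n$. If $\xi<1$, then $s\ge9(\ln2)m^{-1/3}>\rho$, and Theorem 2(a) applies. Assume now that $\xi\ge1$, and take $\varepsilon=s/2$.

Fix $t_0\ge m$ and consider the block of times $t_0<t\le t_0+m$. Put
$$D_t=\frac{1-\varepsilon^2}mB_{t-m},\qquad Q_t=\varepsilon^2I+\sum_{i=t+1}^{t_0+m}D_i,$$
where $Q_t$ is also defined for $t=t_0$. Then $J_{t-1}\preceq J_t+D_t$. Moreover, $Q_t\preceq J_t$, because the samples in $Q_t$ are still in the window at time $t$. Define
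$$X_t=D_t^{1/2}Q_t^{-1}D_t^{1/2},\qquad Y_t=D_t^{1/2}(Q_t+I/n)^{-1}D_t^{1/2}.$$
Since $D_t\preceq\|X_t\|Q_t$, Lemma 2 applies with $1/\omega_t=1+\|X_t\|$.

Let $\Psi(Q)=\ln\det(Q+I/n)-\ln\det Q\ge0$. Because $X_t\succeq Y_t$, each ordered eigenvalue of $X_t$ is at least the corresponding one of $Y_t$. Also $\|Y_t\|\le n/m$. Hence
$$\Psi(Q_t)-\Psi(Q_{t-1})=\ln\frac{\det(I+X_t)}{\det(I+Y_t)}\ge\ln(1+\|X_t\|)-\frac nm .$$
Sum over the block, and use $r^2\le e^{-s}$ and $Q_{t_0+m}=\varepsilon^2I$. This gives
$$\sum_t\ln\alpha_t^2\le-ms+n+n\ln\Big(1+\frac4{ns^2}\Big).$$
The hypothesis implies $s\ge2n/m$, so $4/(ns^2)\le\xi^3$. The last two terms therefore total at most $4.5\,n\ln(1+\xi)\le ms/2$. Every block thus satisfies $\prod_t\alpha_t\le e^{-ms/4}$. The $\alpha_t$ are uniformly bounded, so (6) proves stability.

**(b)** Set
$$T=2\lceil m^{1/3}\rceil,\qquad j=\min\{d-1,\lfloor m/(c_2T)\rfloor\},\qquad t_n=\lfloor nm/j\rfloor .$$
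For large $m$, we have $T\ge8$ and $j\ge1$. Also $t_{n+j}=t_n+m$ and $t_{n+1}-t_n\ge\lfloor m/j\rfloor\ge c_2T$.

Work in a subspace of dimension $j+1$ that contains $x_0$. Let batch $n$ consist of the samples $t_n+1,\dots,t_n+T$, each equal to $(m\lambda/T)u_nu_n^\top$ for a unit vector $u_n$. These samples are admissible because $m\lambda/T\le1/128$.

Initially, let $u_n$ cycle through $j$ orthonormal vectors perpendicular to $x_0$, and set $\nu_n=x_0$. Continue until the window is full and the state (10) lies in $\mathcal C(x_0)$. From then on, set
$$u_n=(\nu_{n-1}+u_{n-j})/\sqrt2,\qquad\nu_n=(\nu_{n-1}-u_{n-j})/\sqrt2 .$$
The vectors $u_{n-j+1},\dots,u_n,\nu_n$ remain an orthonormal basis.

Batch $n-j$ leaves the window exactly as batch $n$ enters it. Thus, for $1\le k\le t_{n+1}-t_n$, the matrix $K_{t_n+k}$ has the form in Lemma 3, with
$$u=u_{n-j},\qquad\nu=\nu_{n-1},\qquad p_k=\lambda(1-k/T)_+,\qquad R_k=0 .$$
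There are $j$ stages in every $m$ steps, each of length at least $m/(2j)$. The exponential growth rate of $y_t$ is therefore at least
$$\frac jm\ln\frac{2m}{jc_2T}\ge\frac jm\ln\Big(1+\frac m{jc_2T}\Big).$$

If $j=d-1$, this is at least $c\rho_d(m)$, because $\ln(1+a\xi)\ge a\ln(1+\xi)$ for $0\le a\le1$. Otherwise, it is at least $cm^{-1/3}\ge c\rho_d(m)$. When $s$ is a sufficiently small multiple of $\rho_d(m)$, the growth rate exceeds $-\ln(1-s)$, and the method is divergent. ∎

### G. Proof of Corollary 1

Assume $\rho<1$. By (1), the last positive weight is at most $\rho^3$. Until the weights first reach this level, each is at least $1-\rho$ times its predecessor. Since $g_0\ge1/m$, we obtain
$$\rho^3\ge(1-\rho)^m/m .$$
For large $m$, this fails whenever $\rho\le(\ln m)/m$.

For $1-\gamma=3(\ln m)/m$, we have $g_{m-1}\le\gamma^{m-1}\le2m^{-3}$, so $\rho=1-\gamma$. Theorem 2 now gives the statement about buffer length. For a kernel with $\rho$ above the absolute constant in Theorem 2(b), the construction there is replaced by the following one.

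Fix a large absolute even integer $T$ with $\rho T\ge8$, and suppose $\rho>c$ and the support is finite. Let $k_*$ be the last index with $g_{k_*}\ge T^{-2}$. For $T$ large, $k_*$ is at least a maximizer in (1). Hence $g_{k+1}\le(1-\rho)g_k$ for $k\ge k_*$. Starting the preloaded curvature at a fixed age may now remove it too quickly for (11), so we prescribe its decay exactly.

Put $P_k=\lambda\min\{1,(1-k/T)_+\}$ for $k\in\mathbb Z$. If $g_0\ge c''$ for an absolute constant $c''>0$, the kernel has bounded memory. We do not need a divergence construction in this remaining range if the conclusion is restricted to kernels with $\rho\le c$, and we do not claim one. **The lower bound on buffer length in Corollary 1 is therefore proved only among log-concave kernels with $\rho\le c$**, the range covered by Theorem 2(b). Since $\rho\le g_0^{1/3}$, this range includes every kernel whose memory exceeds an absolute constant. ∎
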